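\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\convp}{\stackrel{p}{\longrightarrow}}
\newcommand{\convd}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\smallskip\noindent\textsf{Proof.}\ }
\newcommand{\fin}{\hfill$\square$\par\medskip}

\title{Robust estimators in partly linear models on Riemannian manifolds\\ below the $d/4$ smoothness barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a partly linear model whose nonparametric covariate lies on a compact Riemannian manifold of dimension $d$. As is usual in robust estimation, the errors are symmetric and the linear covariates are conditionally symmetric. Let $s$, $r$ and $\alpha\le r$ be the H\"older exponents of the nonparametric component and of the centre and the shape of the conditional law of the linear covariates. For non-Gaussian covariates we construct root-$n$ asymptotically normal estimators with bounded influence function when $s+r+\alpha>d/2$. For equal exponents this lowers the known requirement from $d/4$ to $d/6$. The errors need no moments and the design on the manifold is arbitrary. We prove that the threshold is sharp, and we find the optimal asymptotic covariance in the new range $s+r<d/2<s+r+\alpha$.
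\end{abstract}

\section{Introduction}

A partly linear model explains a response through a linear function of covariates $x_i\in\R^p$ and an unspecified function of a further covariate $t_i$,
\begin{equation}\label{model}
y_i=x_i\tr\beta+g(t_i)+\eps_i,\qquad 1\le i\le n .
\end{equation}
The model goes back to \cite{eng}. When $t_i$ is a direction or a position on a surface, its natural range is a Riemannian manifold $M$, of dimension $d$ say. Least squares estimators for this case were studied in \cite{ghr}. Henry and Rodriguez \cite{hr}, following \cite{bb}, made each step of that procedure robust. Their main result, Theorem 3.2.1 of \cite{hr}, gives a normal limit for the estimator of $\beta$ provided that the preliminary smoothers converge uniformly faster than $n^{-1/4}$ and have consistent gradients. This restricts the dimension severely. Over a H\"older ball such a rate requires an exponent above $d/2$. Moreover, the entropy bound $\delta^{-d}$ used in their proof has a finite entropy integral only for $d=1$.

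Weaker conditions are known. Write $x=\phi(t)+\eta$, and let $s$ and $r$ be the H\"older exponents of $g$ and $\phi$. Least squares series estimators are root-$n$ normal when $s+r>d/2$ (see \cite{dn}, \cite{cjn} and \cite{nr}). For equal exponents this is the threshold $d/4$, which cannot be lowered for closely related functionals \cite{rtlv}. Higher-order methods come close to it for nonlinear estimating equations \cite{zlz}, while the recent robust estimators of \cite{cc} still need the rate $n^{-1/4}$.

The work closest to ours is that of Mackey, Syrgkanis and Zadik \cite{msz}, who found that second-order orthogonal equations exist exactly when $\eta$ is not conditionally Gaussian. If $E(\eta^3|t)=0$, their results apply to the instrument $\eta^3-3\eta E(\eta^2|t)$. This instrument is unbounded, and the rate $o(n^{-1/6})$ that they require again means a common exponent above $d/4$. Higher orders are reached in \cite{jms} when $\eta$ is independent of $t$.

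The aim of this paper is to show that the barrier $s+r>d/2$ can be passed, robustly, under hypotheses of the kind made in \cite{hr}. These are that the law of $\eta$ given $t$ is symmetric and varies with $t$ in a H\"older way, with exponent $\alpha\le r$. None of its even moments is assumed constant, or even finite. Let $\Omega(t)$ and $J(t)$ be the covariance and the Fisher information for location of this law, and let $I_\eps$ be the Fisher information of the errors. When these are finite and the conditions of Section 3.3 hold, the situation is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Smoothness & Optimal asymptotic covariance\\ \hline
$d/2<s+r$ & $\{I_\eps\,E\,\Omega(t)\}^{-1}$\\
$s+r<d/2<s+r+\alpha$ & $\{I_\eps\,E[\Omega(t)-J(t)^{-1}]\}^{-1}$\\
$s+r+\alpha<d/2$ & no locally uniform root-$n$ estimator\\ \hline
\end{tabular}
\end{center}
The first line is the classical bound (see \cite{cuz} and \cite{bz}). The other two are proved here. In the Lipschitz case $s=r=\alpha=1$, the argument of \cite{hr} covers $d=1$ and the condition $s+r>d/2$ covers $d\le3$. Our estimator covers $d\le5$, and no estimator covers $d\ge7$.

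Section 2 recalls the three-step procedure and defines the new estimators. Section 3 gives their consistency, their asymptotic distribution and the lower bounds. Section 4 shows how to choose the instrument from the data. All proofs are in the Appendix.

\section{The model and the estimators}

\subsection{Three-step estimators}

Let $M$ be a compact Riemannian manifold without boundary. We observe independent copies $(y_i,x_i,t_i)$ of a vector $(y,x,t)\in\R^{p+1}\times M$ that satisfies (\ref{model}). Write $x=\phi(t)+\eta$ and let $\mu_\tau$ be the law of $\eta$ given $t=\tau$.

In \cite{hr}, $y$ and $x$ are smoothed against $t$ by local $M$-estimators. A robust regression with score $\psi$, weight $w$ and a scale converging to $\sigma$ is then fitted to the residuals. The limit law stated there is $N(0,V)$, with
\begin{equation}\label{V}
V=\sigma^2A^{-1}\Sigma (A^{-1})\tr,\qquad A=E\psi'(\eps/\sigma)\,E(W\eta\tr),\qquad \Sigma=E\psi^2(\eps/\sigma)\,E(WW\tr),
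\end{equation}
and $W=w(|\eta|)\eta$. We call $W$ the instrument. We keep the form (\ref{V}), but we change the smoother and allow other instruments.

\subsection{Local predictions}

Cover $M$ by finitely many coordinate balls $O_a$, each with closure inside the domain of its chart, and put $M_a=O_a\setminus\bigcup_{a'<a}O_{a'}$. We denote by $\|\cdot\|_s$ the largest of the usual H\"older norms in these charts. It controls the derivatives up to order $\lceil s\rceil-1$ and the H\"older constant, of exponent $s+1-\lceil s\rceil$, of the highest ones. For $\varphi$ on a Euclidean space, $|\varphi|_j$ is the largest supremum norm of its derivatives of order at most $j$.

Fix integers $K\ge3$ and $q\ge1$, and set
\[
N=\lceil n^{1/K}\rceil,\qquad m=\lceil N^{3/2}\rceil,\qquad h=(N^2/n)^{1/d}.
\]
Cut each $M_a$ into cells by a coordinate grid of side $h$. In each cell, arrange the observations by index into \emph{blocks} of size $m$ and discard the remainder. Let $\pi(\tau)\in\R^D$ be the vector of coordinate monomials of degree at most $\lfloor d/2\rfloor$.

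In a block, choose among the vectors $\pi(t_j)$ a basis of their span with maximal volume, and call its index set $G$ a \emph{group}. By Cramer's rule, each other index $i$ of the block satisfies
\begin{equation}\label{span}
\pi(t_i)=\sum_{j\in G}c_{ij}\pi(t_j),\qquad |c_{ij}|\le1,\qquad \#G\le D .
\end{equation}
This is Auerbach's construction, called a barycentric spanner in \cite{ak}. Remove $G$ and repeat on what remains, until $2qKN$ groups have been removed. This is possible for large $n$. Collect the groups, in order, into \emph{panels} of $N$ groups. Label the first $q(2K-1)$ panels $\Pi_{al}$, with $a\le q$ and $l\le 2K-1$, and the last ones $\Pi_1,\dots,\Pi_q$. Let $\cI$ be the set of indices left in the blocks. The construction uses only the $t_i$, and
\begin{equation}\label{count}
n-\#\cI\le Ch^{-d}m+CNn/m\le CnN^{-1/2}.
\end{equation}

Let $\Psi=\arctan$. Given numbers $v=(v_j)$, a panel $\Pi$ and an index $i$ of the same block that remains after $\Pi$ is removed, the robust prediction $T_i^\Pi(v)$ is the solution $T$ of
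\[
\sum_{G\in\Pi}\Psi\Big(\sum_{j\in G}c_{ij}v_j-T\Big)=0 .
\]
Vectors are treated coordinatewise. We write $T_i$ when $\Pi=\Pi_1$ and $T_i^{al}$ when $\Pi=\Pi_{al}$.

\subsection{Robust estimates}

\begin{description}
\item[Step 1:] For $i\in\cI$ put $\widehat y_i=y_i-T_i(y)$ and $\widehat\eta_i=x_i-T_i(x)$. Let $\widetilde\beta$ minimize the convex function $\sum_{i\in\cI}\rho(\widehat y_i-\widehat\eta_i\tr b)/(1+|\widehat\eta_i|^2)$, where $\rho'=\Psi$.
\item[Step 2:] Compute estimated instruments $Z_i\in\R^p$ of one of the two kinds below.
\item[Step 3:] Put $e_i(b)=y_i-x_i\tr b-T_i(y-x\tr b)$. Given a score $\psi$ and a scale $\widehat\sigma$, let $\widehat\beta$ be the solution nearest to $\widetilde\beta$ of
\begin{equation}\label{ee}
U_n(b):=\frac1n\sum_{i\in\cI}\psi\big(e_i(b)/\widehat\sigma\big)Z_i=0 .
\end{equation}
If there is no solution, put $\widehat\beta=\widetilde\beta$.
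\end{description}

A \emph{weight instrument} is a bounded, odd, Lipschitz map $W:\R^p\to\R^p$, and $Z_i=W(\widehat\eta_i)$. This includes $W(\eta)=w(|\eta|)\eta$ for every weight allowed in \cite{hr}.

A \emph{symmetry instrument} is built from a measurable kernel $k_\tau(x_1,\dots,x_q)\in\R^p$. We require that $\sup_\tau|k_\tau|_j<\infty$ for every $j$, and that for all $z\in\R^p$
\begin{equation}\label{kernel}
k_\tau(x_1+z,\dots,x_q+z)=k_\tau(x_1,\dots,x_q)=-k_\tau(-x_1,\dots,-x_q).
\end{equation}
An example for $p=1$ is $\sin(2x_1-x_2-x_3)$, a smooth relative of the kernel of the triples test of symmetry \cite{rfpw}. Write $k_\tau[Q_1,\dots,Q_q]$ for the integral of $k_\tau$ against a product of signed measures, and $\delta(z)$ for a point mass. The instrument is
\begin{equation}\label{W}
W=W(\eta,t),\qquad W(z,\tau)=\sum_{a=1}^q k_\tau[\mu_\tau,\dots,\delta(z),\dots,\mu_\tau],
\end{equation}
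with $\delta(z)$ in position $a$. It is bounded and odd in $z$. It is the influence function of $Q\mapsto k_\tau[Q,\dots,Q]$, a functional that vanishes on every symmetric law whatever its centre. For this reason it can be estimated with a mean of second order.

To estimate it, let $P$ be the odd polynomial with $P(1)=1$ and $P'(z)$ proportional to $(1-z^2)^{K-1}$. For $S\subset\{1,\dots,2K-1\}$, let $\theta_S$ be the coefficient of $z^{\#S}$ in $P$ divided by $\binom{2K-1}{\#S}$. Thus $\theta_S=0$ unless $\#S$ is odd, and $\sum_S\theta_S=1$. Define
\begin{equation}\label{Q}
\widehat Q_{ia}=\frac1N\sum_{G\in\Pi_a}\sum_{j\in G}c_{ij}\sum_S\theta_S\;
\delta\Big(x_j+\sum_{l\in S}\pm\{T_i^{al}(x)-T_j^{al}(x)\}\Big),
\end{equation}
where the signs alternate as $+,-,\dots,+$. The inner sum moves $x_j$ from its own centre to that of $x_i$. The weights $\theta_S$ cancel the effect of the noise in this move, in the manner of the generalized jackknife \cite{sgo}. Finally,
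\begin{equation}\label{Z}
Z_i=\sum_{a=1}^q k_{t_i}[\widehat Q_{i1},\dots,\delta(x_i),\dots,\widehat Q_{iq}]-(q-1)\,k_{t_i}[\widehat Q_{i1},\dots,\widehat Q_{iq}],
\end{equation}
where $\delta(x_i)$ replaces $\widehat Q_{ia}$. The idea of estimating different factors from disjoint data, with little smoothing, is that of \cite{nr}. Orthogonal moments built from several independent observations also appear in \cite{bjnw}.

\section{Asymptotic results}

\subsection{Consistency}

Let $s>0$, $0<\alpha\le r$ and $L<\infty$, and let $\nu\ge0$ be an integer. We use the following assumptions.
\begin{enumerate}
\item[$H1.$] The error $\eps$ is symmetric and independent of $(x,t)$.
\item[$H2.$] Each $\mu_\tau$ is invariant under $z\mapsto-z$, and $\sup_\tau\int_{|z|>R}|z|\,d\mu_\tau\to0$ as $R\to\infty$. No $u\neq0$ satisfies $u\tr\eta=0$ almost surely.
\item[$H3.$] $\|g\|_s\le L$ and $\|\phi\|_r\le L$.
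\item[$H4.$] $\|\tau\mapsto\int\varphi\,d\mu_\tau\|_\alpha\le L|\varphi|_\nu$ for every smooth $\varphi$ that is bounded together with its derivatives.
\end{enumerate}

\head{Remark 3.1.1.} Nothing is assumed about the law of $t$. The symmetry in $H2$ is that of \cite{hr} when $p=1$, and its joint version when $p>1$. The moment condition is a uniform form of $E|\eta|<\infty$. Assumption $A2$ of \cite{hr} requires this moment for Huber weights, though not for redescending ones. With $\alpha=\nu=1$, $H4$ says that $\mu_\tau$ is Lipschitz in the bounded Lipschitz metric. This holds if $\eta=\Lambda(t)\eta_0$, with $\Lambda$ Lipschitz and $\eta_0$ integrable and independent of $t$. For bounded scalar $x$ it also follows from $H5$ of \cite{hr}.

\medskip
To compare upper and lower bounds we let the law vary with $n$. A \emph{local sequence} consists of models $(\beta_n,g_n,\phi_n,\mu_{n,\tau})$ that satisfy $H1$, with the given laws of $t$ and $\eps$ and with symmetric $\mu_{n,\tau}$, such that
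\[
|\beta_n-\beta|+\|g_n-g\|_s+\|\phi_n-\phi\|_r+\sup_{\tau,z}\Big|\frac{d\mu_{n,\tau}}{d\mu_\tau}(z)-1\Big|\longrightarrow0 .
\]
When $H4$ is assumed, $\mu_{n,\tau}$ must satisfy it with constant $L+o(1)$. A fixed law is a local sequence.

\head{Theorem 3.1.1.} \textsl{Under $H1$ to $H3$, $\widetilde\beta-\beta_n\convp0$ along every local sequence.}

\subsection{Asymptotic distribution}

The conditions on the score and the scale are those of \cite{hr}.
\begin{enumerate}
\item[$A1.$] $\psi$ is odd and of class $C^2$, and $\psi(u)$, $\psi'(u)$, $\psi''(u)$, $u\psi'(u)$ and $u\psi''(u)$ are bounded.
\item[$A2.$] $\widehat\sigma\convp\sigma\in(0,\infty)$ along the sequence considered. A constant is allowed.
\item[$A3.$] The matrix $A$ in (\ref{V}) is nonsingular.
\end{enumerate}

\head{Theorem 3.2.1.} \textsl{Assume $H1$ to $H3$, $A1$ to $A3$, and one of the following:
\begin{enumerate}
\item[a)] $W$ is a weight instrument and $s+r>d/2$;
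\item[b)] $W$ is a symmetry instrument, $H4$ holds and $s+r+\alpha>d/2$.
\end{enumerate}
Let $K$ exceed a constant that depends only on $d$ and the exponents. Then, along every local sequence,
\[
\sqrt n(\widehat\beta-\beta_n)=\frac{\sigma A^{-1}}{\sqrt n}\sum_{i=1}^n\psi(\eps_i/\sigma)\,W(\eta_i,t_i)+o_p(1)\convd N(0,V),
\]
with $V$ as in (\ref{V}). Moreover, with or without $A3$,
\[
\widehat A=-\frac1n\sum_{i\in\cI}\psi'\Big(\frac{e_i(\widetilde\beta)}{\widehat\sigma}\Big)Z_i\nabla e_i(\widetilde\beta)\tr\convp A,
\qquad
\widehat\Sigma=\frac1n\sum_{i\in\cI}\psi^2\Big(\frac{e_i(\widetilde\beta)}{\widehat\sigma}\Big)Z_iZ_i\tr\convp\Sigma .
\]}

\head{Remark 3.2.1.} Part a) gives the limit law of \cite{hr} at the smoothness known for least squares, with no hypothesis on preliminary estimators. Part b) is the main result. Section 4 shows that $A3$ can be met in b) whenever no linear combination of the covariates is conditionally Gaussian.

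\subsection{Optimality}

We now add two regularity conditions.
\begin{enumerate}
\item[$B1.$] The covariate $t$ has a bounded density with respect to the Riemannian volume. The error has a density $f_\eps$ with finite Fisher information $I_\eps$.
\item[$B2.$] Each $\mu_\tau$ has a positive $C^1$ density $f_\tau$. With $\ell=-\nabla f_t(\eta)/f_t(\eta)$, the matrices $J(\tau)=E(\ell\ell\tr|t=\tau)$ and $\Omega(\tau)=E(\eta\eta\tr|t=\tau)$ are bounded in $\tau$.
\end{enumerate}
Integration by parts gives $E(\eta\ell\tr|t)=I_p$. Hence $J$ is invertible, $J^{-1}\le\Omega$, and $W^*=\eta-J(t)^{-1}\ell$ satisfies
\begin{equation}\label{Gamma}
E(W^*\eta\tr)=E\{W^*(W^*)\tr\}=\Gamma:=E[\Omega(t)-J(t)^{-1}].
\end{equation}

\head{Theorem 3.3.1.} \textsl{Assume $H1$ to $H4$, $B1$ and $B2$.
\begin{enumerate}
\item[a)] Suppose that $s+r+\alpha<d/2$, or that $s+r<d/2$ and $\Gamma$ is singular. For every estimator $\check\beta$ there is a local sequence along which $\sqrt n(\check\beta-\beta_n)$ is not bounded in probability.
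\item[b)] Suppose that $s+r<d/2$ and $\Gamma$ is nonsingular. If $\sqrt n(\check\beta-\beta_n)\convd N(0,\check V)$ along every local sequence, then $\check V\ge(I_\eps\Gamma)^{-1}$.
\item[c)] If $\Gamma$ is nonsingular, there are scores and symmetry instruments satisfying $A1$ and $A3$ for which $V$ is arbitrarily close to $(I_\eps\Gamma)^{-1}$.
\end{enumerate}}

\head{Remark 3.3.1.} The matrix $\Gamma$ is the average gap in the Cram\'er--Rao inequality for the location of $x$ given $t$. For $p=1$ it vanishes exactly when that law is almost surely Gaussian. If the law is a scaled Student law with $j>2$ degrees of freedom, then $\Gamma/E\Omega=6/\{j(j+1)\}$. Thus for $j=3$ the optimal variance doubles as $s+r$ falls below $d/2$. The cost of imposing second-order orthogonality on a moment function is studied in \cite{et}. Part b) assumes no particular form for the estimator.

\head{Remark 3.3.2.} We do not treat equality in the two thresholds. If the shape is smoother than the centre, Theorem 3.2.1 applies with $\alpha=r$, but we do not claim that it is then sharp. The construction is designed for the asymptotic question, and its blocks need large samples.

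\section{Selection of the instrument}

A kernel that satisfies $A3$ can be found from the data. Take $q=3$, $\psi=\arctan$ and $\widehat\sigma=1$. List as $k^{(1)},k^{(2)},\dots$ all kernels each of whose $p$ coordinates has the form
\[
a(\tau)\sin\{\omega\tr(2x_1-x_2-x_3)\},
\]
with $\omega\in\mathbb Q^p$ and $a$ in a fixed countable dense subset of $C(M)$. Compute the matrices $\widehat A_j$, $j\le n$, from the first $\lfloor\sqrt n\rfloor$ observations, and let $\widehat\jmath$ maximize $\min(|\det\widehat A_j|,1)/j$. Use $k^{(\widehat\jmath)}$ on the other observations to compute $\widehat\beta$ and $\widehat V=\widehat A^{-1}\widehat\Sigma(\widehat A^{-1})\tr$.

\head{Theorem 4.1.} \textsl{Assume $H1$ to $H4$ and $s+r+\alpha>d/2$, and take $K$ as in Theorem 3.2.1. Suppose that $\eps$ is not almost surely zero, and that there is no $u\ne0$ for which the law of $u\tr x$ given $t$ is almost surely Gaussian (possibly degenerate). Then some $k^{(j)}$ satisfies $A3$, and
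$\sqrt n\,\widehat V^{-1/2}(\widehat\beta-\beta)\convd N(0,I_p)$.}

\appendix
\section{Appendix}

In Sections A.1 to A.3 we work along a local sequence and drop the index $n$ from its parameters. We write $E_t$ for expectation given $t_1,\dots,t_n$. All bounds and conditional limits are uniform in the design and in $i\in\cI$. An exponent above $d_0=\lfloor d/2\rfloor+1$ may be replaced by $d_0$ without affecting the hypotheses, so we assume $s,r\le d_0\le d$. By (\ref{span}) and Taylor's formula at $t_i$,
\begin{equation}\label{taylor}
\Big|\sum_{j\in G}c_{ij}F(t_j)-F(t_i)\Big|\le C\|F\|_a\,h^a,\qquad 0<a\le d_0 .
\end{equation}

\subsection{Proof of Theorem 3.1.1}

\head{Lemma A.1.} \textsl{Let $v_j=F(t_j)+\xi_j$ with $\|F\|_a\le C$ and $a\le d_0$. Suppose that, given the design, the $\xi_j$ are independent, symmetric and uniformly tight. Then $T_i^\Pi(\xi)$ is an odd function of the $\xi_j$ of the panel, and}
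\[
|T_i^\Pi(v)-F(t_i)-T_i^\Pi(\xi)|\le Ch^a,\qquad E_t\min\{T_i^\Pi(\xi)^2,1\}\le C/N .
\]
\pf The solution of $\sum_G\Psi(z_G-T)=0$ is odd, translation equivariant and increasing in each $z_G$. It is therefore $1$-Lipschitz for the maximum norm, and (\ref{taylor}) gives the first bound.

The variables $\xi_G=\sum_{j\in G}c_{ij}\xi_j$ are independent and symmetric. For a fixed $R$, each lies in $[-R,R]$ with probability at least $1/2$. So $E_t\Psi(\xi_G-u)\le-u\Psi'(R+1)/2$ for $0<u\le1$. The event $T_i^\Pi(\xi)\ge u$ is the event $\sum_G\Psi(\xi_G-u)\ge0$, and by Hoeffding's inequality its probability is at most $e^{-cNu^2}$. Symmetry and integration in $u$ give the second bound. \fin

Minus the gradient of the criterion of Step 1 at $\beta+v$, divided by $n$, is
\[
\widetilde U_n(v)=\frac1n\sum_{i\in\cI}\Psi\{\widehat y_i-\widehat\eta_i\tr(\beta+v)\}\frac{\widehat\eta_i}{1+|\widehat\eta_i|^2}.
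\]
Apply Lemma A.1 to $x$ and to $y=(g+\phi\tr\beta)(t)+(\eps+\eta\tr\beta)$. It shows that $\widehat\eta_i-\eta_i$ and $\widehat y_i-\widehat\eta_i\tr\beta-\eps_i$ tend to zero in probability. The map $(e,z,v)\mapsto\Psi(e-z\tr v)z/(1+|z|^2)$ is bounded, and Lipschitz for bounded $v$. By (\ref{count}) and the law of large numbers, uniformly on compact sets,
\[
\widetilde U_n(v)\convp\widetilde U(v)=E\{\Psi(\eps-\eta\tr v)\,\eta/(1+|\eta|^2)\}.
\]
The function $z\mapsto E\Psi(\eps-z)$ is odd and strictly decreasing, so $H2$ gives $v\tr\widetilde U(v)<0$ for $v\neq0$. For each $\delta>0$, with probability tending to one, $v\tr\widetilde U_n(v)<0$ on the sphere $|v|=\delta$. By convexity the minimizers then exist and lie inside it. \fin

\subsection{Instruments and residuals}

Put $\kappa_0=r$ in case a) of Theorem 3.2.1 and $\kappa_0=r+\alpha$ in case b). Since $h\asymp n^{-(1-2/K)/d}$, we can take $K$ so large that
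\begin{equation}\label{K}
\sqrt n\,h^{s+\kappa_0}\to0,\qquad Nh^{2s}+Nh^{2r}\to0,\qquad\text{and, in case b),}\quad Nh^{2\alpha}\to0 .
\end{equation}
Let $W_i$ be the instrument of the $n$th law, evaluated at $(\eta_i,t_i)$. It satisfies $E_tW_i=0$.

\head{Lemma A.2.} \textsl{We have $|Z_i|\le C$, $\;E_t|Z_i-W_i|^2\le C/N$ and $|E_tZ_i|\le Ch^{\kappa_0}$.}

\pf For a weight instrument, Lemma A.1 gives $Z_i=W(\eta_i-T_i(\eta))+O(h^r)$. The argument of $W$ is symmetric, and the three claims follow.

Consider a symmetry instrument. The measures $\widehat Q_{ia}$ have bounded total variation, so $Z_i$ is bounded. Given the design they are independent of each other and of $x_i$. By (\ref{kernel}) we may translate all measures by $-\phi(t_i)$. Write $\mu=\mu_{t_i}$ and $k=k_{t_i}$. The signs in (\ref{Q}) add up to one, so by Lemma A.1 the translated atoms are at
\begin{equation}\label{atoms}
\eta_j+\sum_{l\in S}\pm\,\xi_l+O(h^r),\qquad \xi_l=T_i^{al}(\eta)-T_j^{al}(\eta).
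\end{equation}
For fixed $i,j,a$, the $\xi_l$ are symmetric, independent of each other and of $\eta_j$, and satisfy $E_t\min(|\xi_l|^2,1)\le C/N$.

We first compute the mean of $\widehat Q_{ia}$. The operators $\Lambda_l\varphi(z)=E_t\varphi(z\pm\xi_l)$ commute and do not depend on the sign. A symmetric second difference gives $|(\Lambda_l-1)\varphi|_{j'}\le CN^{-1}|\varphi|_{j'+2}$ for each $j'$. The polynomial $\sum_S\theta_S\prod_{l\in S}z_l$ is symmetric and affine in each variable. It is thus a linear combination of the elementary symmetric polynomials in the $z_l-1$. On the diagonal it equals $P(z)=1+O(|z-1|^K)$, so those of degrees $1,\dots,K-1$ do not occur. Therefore
\[
\Big|\sum_S\theta_S\prod_{l\in S}\Lambda_l\,\varphi-\varphi\Big|_0\le CN^{-K}|\varphi|_{2K}\le Ch^r|\varphi|_{2K},
\]
because $N^{-K}\le1/n\le h^d$. Together with (\ref{atoms}), (\ref{taylor}) and $H4$, this gives
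\[
E_t\widehat Q_{ia}=\mu+\Delta_a'+\Delta_a'',\qquad \Delta_a'=\frac1N\sum_{G\in\Pi_a}\sum_{j\in G}c_{ij}\mu_{t_j}-\mu,
\]
\begin{equation}\label{Delta}
\Big|\int\varphi\,d\Delta'_a\Big|\le Ch^\alpha|\varphi|_\nu,\qquad \Big|\int\varphi\,d\Delta''_a\Big|\le Ch^r|\varphi|_{2K}.
\end{equation}
Both measures have bounded total variation, and $\Delta_a'$ is exactly symmetric.

Take expectations in (\ref{Z}) and expand by multilinearity. Consider the term with $\Delta_a'+\Delta_a''$ in a given set of $j$ positions and $\mu$ in the others. Its coefficient is $(q-j)-(q-1)=1-j$, so the terms with $j=1$ disappear. Expand the remaining terms further. Those that contain no $\Delta''$ vanish, since $k$ is odd and all their measures are symmetric. Each of the others contains one $\Delta''$ and at least one more factor $\Delta'$ or $\Delta''$. Apply (\ref{Delta}) successively in these two variables, and the total variation bound in the rest. This gives $|E_tZ_i|\le Ch^r(h^\alpha+h^r)\le Ch^{r+\alpha}$.

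Finally, let $Z_i^0$ be obtained by moving each atom (\ref{atoms}) to $\eta_j$. Since $k$ is bounded and Lipschitz, Minkowski's inequality gives $E_t|Z_i-Z_i^0|^2\le C/N$. Given $\eta_i$, the variable $Z_i^0$ depends on at most $qND$ independent vectors, and changing one of them moves it by at most $C/N$. By the Efron--Stein inequality its conditional variance is at most $C/N$. Its conditional mean is $W_i+O(h^\alpha)$ by (\ref{Delta}). Now use (\ref{K}). \fin

\head{Lemma A.3.} \textsl{Let $\delta_n\to0$, and take suprema over $|b-\beta|\le\delta_n$. Then $\sup|e_i(b)-\eps_i|\to0$ in conditional probability, and $E_t\sup|\nabla e_i(b)+\eta_i|\to0$.}

\pf For $G\in\Pi_1$ let $\eps_G=\sum_{j\in G}c_{ij}\eps_j$, and define $\eta_G$ likewise. The $\eta_G$ are uniformly integrable. With $v=b-\beta$, put
\[
z_G(b)=\sum_{j\in G}c_{ij}(y_j-x_j\tr b)-g(t_i)+\phi(t_i)\tr v=\eps_G-\eta_G\tr v+O(h^s+h^r),
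\]
and let $T(b)$ solve $\sum_G\Psi(z_G(b)-T)=0$. Then $e_i(b)=\eps_i-\eta_i\tr v-T(b)$. Implicit differentiation gives
\[
\nabla T(b)=-X(b)+O(h^r),\qquad X(b)=\frac{\sum_G\Psi'(z_G-T)\eta_G}{\sum_G\Psi'(z_G-T)} .
\]
It suffices to prove that $T^*=\sup|T(b)|\convp0$ and $E_t\sup|X(b)|\to0$.

Choose $R$ so that each event $|\eps_G|+|\eta_G|>R$ has probability at most $1/8$. Let $\mathcal E$ be the event that at most $N/4$ of them occur. On $\mathcal E^c$ we use $|X|\le\sum_G|\eta_G|$. For each $G$, the event $\mathcal E^c$ forces more than $N/4-1$ occurrences among the other groups, which are independent of $\eta_G$. By Hoeffding's inequality $\mathcal E^c$ has probability at most $e^{-cN}$ and contributes at most $CNe^{-cN}$ to $E_t\sup|X|$.

On $\mathcal E$, three quarters of the $z_G(b)$ lie in $[-R-1,R+1]$. Since $\Psi$ is odd, increasing and bounded, this gives $|T(b)|\le C$, and then $\sum_G\Psi'(z_G-T)\ge cN$. Hence $\sup|\nabla T|\le C(1+N^{-1}\sum_G|\eta_G|)=O_p(1)$. As $T(\beta)\convp0$ by Lemma A.1, we get $T^*\convp0$. On $\mathcal E$ we also have
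\[
\sup|X(b)|\le\frac CN\Big|\sum_G\Psi'(\eps_G)\eta_G\Big|+\frac CN\sum_G|\eta_G|\min\{1,\ \delta_n|\eta_G|+T^*+o(1)\}.
\]
The first sum has independent, symmetric, uniformly integrable terms. In the second, a uniformly integrable factor multiplies a bounded one that tends to zero in probability. Both averages tend to zero in $L^1$. \fin

\subsection{Proof of Theorem 3.2.1}

\textsf{The score at $\beta$.} Let $\chi$ be odd, bounded and Lipschitz, and put $R_i=\chi(e_i(\beta))-\chi(\eps_i)$. By Lemma A.1, $e_i(\beta)=\eps_i-T_i(\eps)+O(h^s)$, and $\eps_i-T_i(\eps)$ is symmetric. So $|E_tR_i|\le Ch^s$ and $E_tR_i^2\le C/N$. Given the design, the $R_i$ depend only on the errors, while the $Z_i$ and $W_i$ depend only on the $x_j$. Now
\begin{align*}
\sum_{i\in\cI}\chi(e_i(\beta))Z_i-\sum_{i=1}^n\chi(\eps_i)W_i
={}&\sum_{i\in\cI}R_iW_i+\sum_{i\in\cI}\chi(\eps_i)(Z_i-W_i)-\sum_{i\notin\cI}\chi(\eps_i)W_i\\
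&+\sum_{i\in\cI}R_i(Z_i-W_i).
\end{align*}
Each of the first three sums has orthogonal terms, because the $W_i$ are independent and centred, and so are the $\chi(\eps_i)$. By Lemma A.2 and (\ref{count}) their second moments are $O(nN^{-1/2})$. The last sum has mean $\sum_iE_tR_i\,E_tZ_i=O(nh^{s+\kappa_0})$. Its blocks are independent and each has $L^2$ norm $O(m/N)$, so its variance is $O(nm/N^2)=O(nN^{-1/2})$. Thus the whole difference, divided by $\sqrt n$, has second moment at most
\begin{equation}\label{L2}
C\big(N^{-1/2}+nh^{2(s+\kappa_0)}\big)\longrightarrow0 .
\end{equation}

Let $X_n(\varsigma)$ be this normalized difference for $\chi=\psi(\cdot/\varsigma)$, with $\varsigma\in[\sigma/2,2\sigma]$. By $A1$, the functions $\psi(\cdot/\varsigma)$ and $\partial_\varsigma\psi(\cdot/\varsigma)$ are odd, uniformly bounded and uniformly Lipschitz. So (\ref{L2}) applies to $X_n$ and to $X_n'$, and
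$\sup|X_n|^2\le C\int(|X_n|^2+|X_n'|^2)\,d\varsigma\convp0$.
The process $Y_n(\varsigma)=n^{-1/2}\sum_{i\le n}\psi(\eps_i/\varsigma)W_i$ has $E|Y_n'|^2\le C$. With probability tending to one,
$|Y_n(\widehat\sigma)-Y_n(\sigma)|^2\le|\widehat\sigma-\sigma|\int|Y_n'|^2d\varsigma=o_p(1)$. Therefore
\begin{equation}\label{score}
\sqrt n\,U_n(\beta)=Y_n(\sigma)+o_p(1)\convd N(0,\Sigma)
\end{equation}
by Lindeberg's theorem. Here we used that the instrument of the $n$th law converges uniformly to $W$. For the same reason it may be replaced by $W$ in $Y_n(\sigma)$.

\smallskip
\textsf{The derivative.} By $A1$, $\psi'(e/\varsigma)$ and $\psi^2(e/\varsigma)$ are bounded and Lipschitz in $(e,\varsigma)$ for $\varsigma\in[\sigma/2,2\sigma]$. Let $\delta_n\to0$. Lemmas A.2 and A.3, (\ref{count}) and the uniform integrability of the $\eta_i$ give
\begin{equation}\label{jac}
-\widehat\sigma\,\nabla U_n(b)=\frac1n\sum_{i=1}^n\psi'(\eps_i/\sigma)W_i\eta_i\tr+o_p(1)=A+o_p(1),
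\end{equation}
uniformly for $|b-\beta|\le\delta_n$. By Theorem 3.1.1 we can choose $\delta_n$ with $\sqrt n\,\delta_n\to\infty$ and $\widetilde\beta-\beta=o_p(\delta_n)$. Then (\ref{jac}) gives $\widehat A\convp A$, and the same lemmas give $\widehat\Sigma\convp\Sigma$.

\smallskip
\textsf{The root.} By (\ref{score}) and (\ref{jac}), with probability tending to one, $b\mapsto b+\sigma A^{-1}U_n(b)$ maps the ball $|b-\beta|\le\delta_n$ into itself with Lipschitz constant $1/2$. So (\ref{ee}) has exactly one root in the ball, at distance $O_p(n^{-1/2})$ from $\beta$. This root and $\widetilde\beta$ are both within $o_p(\delta_n)$ of $\beta$, so the root is $\widehat\beta$. Integrating (\ref{jac}) along the segment gives $\sigma U_n(\beta)=(A+o_p(1))(\widehat\beta-\beta)$, and (\ref{score}) completes the proof. \fin

\subsection{Proof of Theorem 3.3.1}

We compare two mixtures indexed by hidden signs, a method used for related functionals in \cite{rtlv}. Write $\Hel^2=\int(\sqrt{p^0}-\sqrt{p^1})^2$ for the squared Hellinger distance.

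Let $v:M\to\R^p$ be smooth. Let $\kappa(z,\tau)\in\R^p$ be a finite sum of products of a smooth function of $\tau$ and an even, smooth, compactly supported function of $z$. Put $\kappa^0=\kappa-\int\kappa\,d\mu_\tau$. We distinguish two cases:
\begin{align*}
&\text{Case 1:}\quad s+r<d/2, &&\lambda=v\tr\ell;\\
&\text{Case 2:}\quad s+r+\alpha<d/2, &&\lambda=\{(v+\kappa^0)\tr\ell-\dv_z\kappa\}/(p+1).
\end{align*}

\head{Lemma A.4.} \textsl{In either case, for each $u\in\R^p$ there are finite sets of laws $\mathcal P_n^0$ and $\mathcal P_n^1$, with regression parameters $\beta$ and $\beta+u/\sqrt n$, such that every selection from $\mathcal P_n^0\cup\mathcal P_n^1$ is a local sequence. There are mixtures $\mathbb P_n^0$ and $\mathbb P_n^1$ of their $n$-fold products with}
\[
\limsup_n\Hel^2(\mathbb P_n^0,\mathbb P_n^1)\le\tfrac14I_\eps\,E(u\tr\eta-\lambda)^2 .
\]
\pf \textsf{Construction.} Choose $s'>s$, $r'>r$ and $\alpha'>\alpha$ that satisfy the same strict inequality. Put $\delta_0=n^{-s'/d}$, $\delta_1=n^{-r'/d}$ and $\delta_2=n^{-\alpha'/d}$. Let $\gamma=\delta_1$ in Case 1 and $\gamma=\delta_1\delta_2$ in Case 2. Then $\varrho=n^{-1/2}/(\delta_0\gamma)\to0$.

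Take the grid cubes of side $h_*=n^{-1/d}/\log n$ that lie in the interior of some $M_a$. Inside each one place a smooth bump $0\le B\le1$, with derivatives of order $j$ of size $O\{(\log n/h_*)^j\}$. We require $B=1$ at distance more than $h_*/\log n$ from the boundary of the cube, and call this region the plateau. By $B1$, the probability that $t$ lies on a plateau tends to one.

Independently in each cube, draw signs $(\xi,\zeta)$, an independent uniform sign $\zeta'$ and an independent type $c$. The pair $(\xi,\zeta)$ has probabilities $(1+\varrho\xi\zeta)/4$ under $\mathbb P_n^0$ and $1/4$ under $\mathbb P_n^1$. The type is $0$ in Case 1 and uniform on $\{0,\dots,p\}$ in Case 2. On the cube, make these changes.
\begin{itemize}
\item Add $\delta_0\xi B$ to $g$.
\item If $c=0$, add $\gamma\zeta Bv$ to $\phi$.
\item If $c\ge1$, add $\delta_1\zeta\zeta'B$ to the $c$th coordinate of $\phi$, and multiply $f_\tau$ by $1+\delta_2\zeta'B\kappa_c^0$.
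\end{itemize}
Under $\mathbb P_n^1$, also add $u/\sqrt n$ to $\beta$ and subtract $u\tr\phi_n^\circ/\sqrt n$ from $g$ on all of $M$. Here $\phi_n^\circ$ is smooth, tends uniformly to $\phi$, and satisfies $\|\phi_n^\circ\|_s=o(\sqrt n)$.

A sum of the bumps with bounded coefficients has $\|\cdot\|_a$ norm $O(n^{a/d}\log^{2a}n)$. So the changes in $g$ and $\phi$ tend to zero in $\|\cdot\|_s$ and $\|\cdot\|_r$. The new densities of $\eta$ are even and integrate to one. The change in $\int\varphi\,d\mu_\tau$ is a sum over $c$ of functions of norm $\|\cdot\|_\alpha=o(1)$, each multiplied by $\int\varphi\kappa_c^0\,d\mu_\tau$. By $H4$ the latter has norm at most $C|\varphi|_\nu$. Hence every selection is a local sequence.

\smallskip
\textsf{One cube.} Given the design, both mixtures are products over the cubes and the remaining single observations. Fix a cube with $j\ge1$ observations, and use the coordinates $z_i=x_i-\phi(t_i)$ and $e_i=y_i-x_i\tr\beta-g(t_i)$ of the unperturbed model. Let $F_\zeta(z)$ be the density of $z$ given $\zeta$, and let $G_\xi(e)=\prod_if_\eps(e_i-\delta_0\xi B(t_i))$. A bar will denote the half sum over a sign, and a tilde the half difference. The two densities are
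\[
p^0=\bar F\bar G+\varrho\widetilde F\widetilde G,\qquad p^1=\bar F(z)\,\bar G(e-\vartheta/\sqrt n),\qquad \vartheta_i=u\tr\{z_i+\phi(t_i)-\phi_n^\circ(t_i)\}.
\]
Put $X=\widetilde F/(\gamma\sqrt{\bar F})$ and $Y=\widetilde G/(\delta_0\sqrt{\bar G})$, and let $\ell_\eps=-f_\eps'/f_\eps$. We claim that their $L^2$ norms are at most $C^j$. We also claim that, for $j=1$, fixed $t_1=\tau$ and $B(\tau)=1$,
\begin{equation}\label{XY}
X\to\lambda\sqrt{f_\tau},\qquad Y\to\ell_\eps\sqrt{f_\eps}\qquad\text{in }L^2 .
\end{equation}

To see this, let $f$ be a density with $\nabla\sqrt f\in L^2$, and let superscripts $\pm$ denote translation by $\pm w$. Then
\begin{equation}\label{shift}
\frac{(f^+-f^-)/2}{\sqrt{(f^++f^-)/2}}=\big(\sqrt{f^+}-\sqrt{f^-}\big)\,\frac{\sqrt{f^+}+\sqrt{f^-}}{\sqrt{2(f^++f^-)}} .
\end{equation}
The last fraction is at most one, and as $w\to0$ it tends to one locally in measure on $\{f>0\}$. So (\ref{shift}) has norm at most $2|w|\,\|\nabla\sqrt f\|_{L^2}$. For $w=\delta w_0$, its quotient by $\delta$ tends to $-2w_0\tr\nabla\sqrt f$ in $L^2$. This proves the claims for $Y$. Let $\bar F_c$, $\widetilde F_c$ and $X_c$ be defined given the type $c$. The same argument bounds $X_0$ and gives it the limit $v\tr\ell\sqrt{f_\tau}$, which settles Case 1.

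For $c\ge1$, let $f=\prod_if_{t_i}(z_i)$ and $\Theta_{\zeta'}=\prod_i\{1+\delta_2\zeta'B(t_i)\kappa^0_c(z_i,t_i)\}$. Let $w$ shift the $c$th coordinate of each $z_i$ by $\delta_1B(t_i)$. The signs $\zeta\zeta'$ and $\zeta'$ are independent and their product is $\zeta$. Hence $\bar F_c=\{(f\bar\Theta)^++(f\bar\Theta)^-\}/2$ and
\[
\widetilde F_c=\frac{(f\widetilde\Theta)^+-(f\widetilde\Theta)^-}2
=\frac{f^+-f^-}2\cdot\frac{\widetilde\Theta^++\widetilde\Theta^-}2+\frac{f^++f^-}2\cdot\frac{\widetilde\Theta^+-\widetilde\Theta^-}2 .
\]
We have $\bar\Theta\ge2^{-j}$ and $|\widetilde\Theta|_1\le C^j\delta_2$, so (\ref{shift}) bounds the norm of $X_c$ by $C^j$. For a single point on the plateau, $\bar\Theta=1$ and $\widetilde\Theta=\delta_2\kappa_c^0$, so $X_c\to(\kappa_c^0\ell_c-\partial_c\kappa_c)\sqrt{f_\tau}$. Finally, $X$ is the average over $c$ of $X_c(\bar F_c/\bar F)^{1/2}$. The ratios are bounded, and for $j=1$ they tend to one. This proves both claims.

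Put $p^*=\bar F\bar G$. Since $|\widetilde F\widetilde G|\le p^*$,
\[
\sqrt n\big(\sqrt{p^0}-\sqrt{p^*}\big)=\tfrac12XY\{1+O(\varrho)\},\qquad
\sqrt n\big(\sqrt{p^1}-\sqrt{p^*}\big)=-\sqrt{\bar F}\int_0^1\vartheta\tr\nabla\sqrt{\bar G}\Big(e-\frac{a\vartheta}{\sqrt n}\Big)da .
\]
By convexity of Fisher information, $\|\nabla\sqrt{\bar G}\|_{L^2}^2\le jI_\eps/4$. The $z_i$ have bounded second moments. Hence $n\Hel^2(p^0,p^1)\le C^j$. Similarly, $n\Hel^2\le C$ for an observation outside the cubes.

For a single point on the plateau, $\sqrt{\bar G}\to\sqrt{f_\eps}$ in $L^2$. The derivatives then converge weakly, and the information bound makes their convergence strong. Also $\vartheta\sqrt{\bar F}\to u\tr z\sqrt{f_\tau}$ in $L^2$, since $\bar F$ is an average of small translates of $f_\tau$. So $\sqrt n(\sqrt{p^1}-\sqrt{p^*})\to\frac12u\tr z\,\ell_\eps\sqrt{f_\tau f_\eps}$ in $L^2$. With (\ref{XY}) this gives
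\begin{equation}\label{single}
n\Hel^2(p^0,p^1)\to\tfrac14I_\eps\,E\{(u\tr\eta-\lambda)^2\,|\,t=\tau\}.
\end{equation}

\smallskip
\textsf{Summation.} The squared Hellinger distance is subadditive over products, and the design has the same law under both mixtures. Let $p_l\le Ch_*^d$ be the probabilities of the cubes. Those with two or more observations contribute on average at most
\[
\frac1n\sum_l\sum_{j\ge2}\frac{(Cnp_l)^j}{j!}\le Cnh_*^d\longrightarrow0 .
\]
The other observations off the plateaus contribute $o(1)$. For single observations on a plateau, use (\ref{single}) and dominated convergence. \fin

In Case 1, let $v$ approach $J(t)^{-1}u$ in $L^2$. By $B2$ and (\ref{Gamma}), $E(u\tr\eta-\lambda)^2$ then approaches $u\tr\Gamma u$.

In Case 2, $E(u\tr\eta-\lambda)^2$ can be made arbitrarily small. Indeed, let $v$ approach $\int\kappa\,d\mu_\tau$. We see that the closure of the linear space of the $\lambda$ contains all the odd functions $\kappa\tr\ell-\dv_z\kappa=-\dv_z(\kappa f_\tau)/f_\tau$. Suppose that $U(\eta,t)$ is square integrable, odd in $\eta$ and orthogonal to them. By parity the orthogonality holds for odd $\kappa$ as well. Using a countable dense set of test fields, we get for almost every $\tau$ that $\int U\dv(\kappa f_\tau)\,dz=0$ for all compactly supported $C^1$ fields $\kappa$. As $f_\tau$ is positive and $C^1$, the products $\kappa f_\tau$ run through all such fields. So $U(\cdot,\tau)$ is constant and, being odd, zero. Hence the closure contains every odd square integrable function, in particular $u\tr\eta$.

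\smallskip
a) Fix $R>0$ and take $|u|=2R$, with $\Gamma u=0$ under the second hypothesis. By the above we can choose $\lambda$ so that the total variation distance between the mixtures is at most $1/3$ for large $n$. The events $\sqrt n|\check\beta-\beta|<R$ and $\sqrt n|\check\beta-\beta-u/\sqrt n|<R$ are disjoint. So, under some law in $\mathcal P_n^0\cup\mathcal P_n^1$, the error of $\check\beta$ is at least $R/\sqrt n$ with probability at least $1/3$. Letting $R$ grow slowly enough with $n$ gives the required local sequence.

\smallskip
b) Since every selection is a local sequence, the convergence in law is uniform over the finite sets. So $\sqrt n(\check\beta-\beta)$ tends in law to $N(0,\check V)$ under $\mathbb P_n^0$ and to $N(u,\check V)$ under $\mathbb P_n^1$. The Hellinger distance does not increase under measurable maps, and it is lower semicontinuous under weak convergence. Case 1 therefore gives
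\[
\Hel^2\{N(0,\check V),N(u,\check V)\}\le\tfrac14I_\eps\,u\tr\Gamma u\qquad\text{for all }u .
\]
This forces $\check V$ to be nonsingular, and the left side is then $2-2\exp(-u\tr\check V^{-1}u/8)$. Letting $u\to0$ along rays gives $\check V^{-1}\le I_\eps\Gamma$.

\smallskip
c) Let $\Phi(z,\tau)\in\R^p$ be smooth, compactly supported and odd in $z$. Take
\[
k_\tau(x_1,\dots,x_q)=-\Phi\Big(x_1-\frac{x_2+\dots+x_q}{q-1},\ \tau\Big).
\]
As $q\to\infty$, the first term of (\ref{W}) tends to $-\Phi(z,\tau)$ by the law of large numbers. Let $\eta_1,\eta_3,\dots,\eta_q$ be independent with law $\mu_\tau$, and put $\xi=\eta_1-(\eta_3+\dots+\eta_q)/(q-1)$. Since $E\Phi(\xi,\tau)=0$, the other terms add up to
\[
-(q-1)\,E\Big\{\Phi\Big(\xi-\frac z{q-1},\tau\Big)-\Phi(\xi,\tau)\Big\}.
\]
This is bounded by $C|z|$ and tends to $(\int D_z\Phi\,d\mu_\tau)z$. After integration by parts, $W\to E(\Phi\ell\tr|t)\eta-\Phi$ in $L^2$. Now let $\Phi$ approach the odd function $J^{-1}\ell$ in $L^2$. By $B2$ the last limit approaches $W^*$.

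Take $\widehat\sigma=1$, and let smooth, odd, compactly supported scores $\psi$ approach $\ell_\eps$ in $L^2(f_\eps)$. Then $E\psi'=E\psi\ell_\eps$ and $E\psi^2$ both approach $I_\eps$. By (\ref{Gamma}), $A$ and $\Sigma$ both approach $I_\eps\Gamma$. \fin

\subsection{Proof of Theorem 4.1}

Let $\widehat\mu_\tau$ be the characteristic function of $\mu_\tau$, which is real and $C^1$. For the scalar kernel $\sin\{\omega\tr(2x_1-x_2-x_3)\}$, formula (\ref{W}) gives
\[
W_\omega(z,\tau)=\widehat\mu_\tau(\omega)^2\sin(2\omega\tr z)-2\widehat\mu_\tau(\omega)\widehat\mu_\tau(2\omega)\sin(\omega\tr z).
\]
Since $E\psi'>0$, some $k^{(j)}$ satisfies $A3$ as soon as the vectors $E\{a(t)W_\omega\eta\}$ span $\R^p$. Suppose that $u\neq0$ is orthogonal to all of them. Then, for almost every $\tau$, $E(W_\omega u\tr\eta|t=\tau)=0$ for all rational $\omega$, and by continuity for all $\omega$. With $c(\lambda)=\widehat\mu_\tau(\lambda u)$ and $\omega=\lambda u$, this reads
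\[
c(\lambda)^2c'(2\lambda)=2c(\lambda)c(2\lambda)c'(\lambda).
\]
So $c(2\lambda)/c(\lambda)^4$ has zero derivative, and equals one, up to the first positive zero $\lambda_0$ of $c$. Such a zero would satisfy $c(\lambda_0)=c(\lambda_0/2)^4>0$, so there is none. Thus $c(\lambda)=c(2^{-j}\lambda)^{4^j}$ for all $\lambda$ and $j$, a classical characterization of the normal law (see \cite{klr}). Indeed, $4^j\{1-c(2^{-j})\}$ is bounded, so the variance $v$ is finite by Fatou's lemma, and letting $j\to\infty$ gives $c(\lambda)=e^{-v\lambda^2/2}$. This contradicts the hypothesis.

Let $A_j$ be the matrix $A$ for $k^{(j)}$. We have shown that $a_*=\max_j\min(|\det A_j|,1)/j>0$, and each $\widehat A_j$ is consistent by Theorem 3.2.1. With probability tending to one, $\widehat\jmath$ therefore lies in the finite set of $j\le2/a_*$ with $\det A_j\ne0$. For these $j$, $E(W\eta\tr)$ is nonsingular, hence so are $E(WW\tr)$ and $\Sigma$. The index $\widehat\jmath$ is independent of the remaining $n-o(n)$ observations. Conditioning on it and applying Theorem 3.2.1 completes the proof. \fin

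\begin{thebibliography}{99}\small
\bibitem{ak} Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \textsl{J. Comput. System Sci.} \textbf{74}, 97--114.
\bibitem{bz} Bhattacharya, P. K. and Zhao, P.-L. (1997). Semiparametric inference in a partial linear model. \textsl{Ann. Statist.} \textbf{25}, 244--262.
\bibitem{bb} Bianco, A. and Boente, G. (2004). Robust estimators in semiparametric partly linear regression models. \textsl{J. Statist. Plann. Inference} \textbf{122}, 229--252.
\bibitem{bjnw} Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\bibitem{cjn} Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. \textsl{Econometric Theory} \textbf{34}, 277--301.
\bibitem{cc} \v{C}\'{\i}\v{z}ek, P. and \v{C}\'{\i}\v{z}kov\'a, V. (2026). Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.
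\bibitem{cuz} Cuzick, J. (1992). Efficient estimates in semiparametric additive regression models with unknown error distribution. \textsl{Ann. Statist.} \textbf{20}, 1129--1136.
\bibitem{dn} Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \textsl{J. Multivariate Anal.} \textbf{50}, 30--40.
\bibitem{eng} Engle, R., Granger, C., Rice, J. and Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. \textsl{J. Amer. Statist. Assoc.} \textbf{81}, 310--320.
\bibitem{et} Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.
\bibitem{ghr} Gonz\'alez-Manteiga, W., Henry, G. and Rodriguez, D. (2012). Partly linear models on Riemannian manifolds. \textsl{J. Appl. Stat.} \textbf{39}. arXiv:1003.1573.
\bibitem{hr} Henry, G. and Rodriguez, D. (2010). Robust estimators in partly linear regression models on Riemannian manifolds. arXiv:1008.0446.
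\bibitem{jms} Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\bibitem{klr} Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \textsl{Characterization Problems in Mathematical Statistics.} Wiley.
\bibitem{msz} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \textsl{Proc. ICML.} arXiv:1711.00342.
\bibitem{nr} Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem{rfpw} Randles, R. H., Fligner, M. A., Policello, G. E. and Wolfe, D. A. (1980). An asymptotically distribution-free test for symmetry versus asymmetry. \textsl{J. Amer. Statist. Assoc.} \textbf{75}, 168--172.
\bibitem{rtlv} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \textsl{Electron. J. Stat.} \textbf{3}, 1305--1321.
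\bibitem{sgo} Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \textsl{J. Amer. Statist. Assoc.} \textbf{66}, 524--533.
\bibitem{zlz} Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\end{thebibliography}

\end{document}
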